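\documentclass[11pt]{article}
\usepackage[totalwidth=14cm,totalheight=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\opt}{\operatorname{opt}}

\title{Complexity Dichotomies for Maximum Weighted Digraph $k$-Partition: A Local Criterion and Planar Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deligkas, Eiben, Gutin, Neary and Yeo classified the Maximum Weighted Digraph Partition problem for $2\times2$ matrices, and asked about $k\times k$ matrices and bipartite digraphs. We treat every finite family of rational $k\times k$ matrices. We impose their $2\times2$ inequality only on certain pairs of labels, which are edges of a polytope read off from the matrices. Suppose first that vertices may be pinned to parts. If the pairs can be oriented so that the inequality holds, a linear program solves the problem. Otherwise it is \NP-hard, even on planar oriented graphs of bounded degree and arbitrarily large girth. Without pinned vertices, the same test on suitable submatrices gives dichotomies for arbitrary, oriented, symmetric and bipartite digraphs. It also gives one for planar digraphs, provided that planar instances can tell the labels apart. The existence of a dichotomy for unrestricted instances is due to Thapper and \v{Z}ivn\'y. Our main contributions are the local criterion and the planar hardness.
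\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the \textsc{Maximum Weighted Digraph Partition} problem (MWDP) of Deligkas et al.\ \cite{DEGNY} with any number $k$ of parts. We state four dichotomies here and prove them in Sections~\ref{sec:poly} and~\ref{sec:hard}. Sections~\ref{sec:games} and~\ref{sec:graphs} apply them to games and graphs, and Section~\ref{sec:disc} lists what remains open.

Digraphs have no loops, but may have parallel arcs. In an \emph{oriented graph}, at most one arc joins any two vertices. A \emph{symmetric digraph} arises from a simple graph by replacing each edge with two opposite arcs. Planarity, degree and girth refer to the underlying graph.

\paragraph{MWDP$(\F)$.}
Fix a finite family $\F$ of rational $k\times k$ matrices. An instance consists of
\begin{itemize}
\item a digraph $D$;
\item a rational weight $c(e)\ge0$ for each arc $e$;
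\item a matrix $M_e\in\F$ for each arc $e$.
\end{itemize}
We write a partition into $k$ possibly empty parts as a \emph{labelling} $x:V(D)\to[k]$. The task is to maximize
\[
w(x)=\sum_{e=uv\in A(D)}c(e)\,M_e(x_u,x_v).
\]
In \emph{pinned} MWDP$(\F)$, the instance also prescribes the labels of some vertices.

For $k=2$, the main theorem of \cite{DEGNY} uses three properties of a matrix.
\begin{itemize}
\item \textbf{Property (a):} $m_{11}+m_{22}\ge m_{12}+m_{21}$.
\item \textbf{Property (b):} $m_{11}$ is a largest entry.
\item \textbf{Property (c):} $m_{22}$ is a largest entry.
\end{itemize}
The problem is polynomial if one of them holds throughout $\F$. Otherwise it is \NP-hard, also on oriented graphs and on symmetric digraphs.

We extend Property (a) to all $k$. A \emph{slice} is a row or a column of a matrix in $\F$, viewed as a function on labels. The \emph{point} of a label $a$ is the vector $(S(a))_S$, indexed by the slices. Labels with the same point are interchangeable in every matrix, so we keep one of them and identify labels with their points. Let $Q$ be the convex hull of the points.

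A linear functional is \emph{positive} if all its coefficients are strictly positive. A face of $Q$ is \emph{efficient} if it is the set of maximizers of a positive functional. The two ends of an efficient edge form a \emph{critical pair}.

We call $\F$ \textbf{orientable} if each critical pair can be given a direction so that
\begin{equation}\label{eq:O}
M(a,a')+M(b,b')\ \ge\ M(a,b')+M(b,a')
\end{equation}
for all $M\in\F$ and all directed critical pairs $a\to b$ and $a'\to b'$, equal or not.

\begin{theorem}\label{thm:pinned}
If $\F$ is orientable, then pinned MWDP$(\F)$ can be solved in polynomial time. Otherwise, for every fixed $g$, it is \NP-hard on planar oriented graphs of girth at least $g$ and maximum degree at most $k+2$.
\end{theorem}

For example, let $M$ be the negated distance matrix of a star with centre $0$. The critical pairs are the edges $\{0,i\}$. Directing them away from $0$ turns \eqref{eq:O} into the triangle inequality, so $\{M\}$ is orientable. For the $3\times3$ identity matrix all three pairs are critical, and \eqref{eq:O} requires each label to be a source or a sink. This is impossible on a triangle.

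Without pinned vertices, some labels may be unnecessary. A set $L\subseteq[k]$ is \emph{sufficient} if every unpinned instance has an optimal labelling with values in $L$. Write $\F[L]$ for the family of $L\times L$ submatrices. For an inclusion-minimal sufficient $L$, this family is a \emph{core} of $\F$.

\begin{theorem}\label{thm:core}
Fix a core of $\F$. If it is orientable, then MWDP$(\F)$ can be solved in polynomial time. Otherwise the problem is \NP-hard on oriented graphs and on symmetric digraphs, even on those that become planar after deleting a number of vertices that depends only on $\F$.
\end{theorem}

For $k=2$, a core has one label exactly when (b) or (c) holds throughout $\F$, and then there is no critical pair. Otherwise neither point dominates the other coordinatewise, so $\{1,2\}$ is critical and orientability is Property (a). Thus Theorem~\ref{thm:core} contains the dichotomy of \cite{DEGNY} for finite rational families.

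For bipartite digraphs, call a pair $(A,B)$ of label sets sufficient if every unpinned instance with a given bipartition has an optimal labelling that uses $A$ on the left and $B$ on the right. Let $\F[A,B]$ consist of the $A\times B$ submatrices of $M$ and $M^T$, for $M\in\F$. Its columns are the slices on $A$ and its rows are the slices on $B$. Each side has its own critical pairs, which are directed independently. In \eqref{eq:O}, the first pair is now in $A$ and the second in $B$.

\begin{theorem}\label{thm:bip}
Fix a minimal sufficient pair $(A,B)$. If $\F[A,B]$ is orientable, then MWDP$(\F)$ can be solved in polynomial time on bipartite digraphs. Otherwise it is \NP-hard on bipartite oriented graphs and on bipartite symmetric digraphs.
\end{theorem}

Finally, let $\D$ be a class of digraphs that is closed under gluing two members at a vertex and contains all planar oriented graphs of girth at least $g$, for some $g$. Planar digraphs and planar oriented graphs are examples. For an unpinned instance $I$ in $\D$ with a root vertex, let $u_I(a)$ be the optimum subject to the root having label $a$. We say that $\D$ \emph{separates the labels} if for all $a\ne b$ some such $I$ has $u_I(a)\ne u_I(b)$. A single arc shows that this holds whenever some matrix in $\F$ has pairwise distinct row maxima. Let $L_\D$ be the set of labels that are the unique maximizer of some $u_I$.

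\begin{theorem}\label{thm:class}
Suppose that $\D$ is as above and separates the labels. Then MWDP$(\F)$ on $\D$ can be solved in polynomial time if $\F[L_\D]$ is orientable, and is \NP-hard otherwise.
\end{theorem}

Most of the work lies in the polynomial part of Theorem~\ref{thm:pinned}. Critical pairs record only the ties of a single vertex whose neighbours are fixed, whereas a large instance can create ties between other labels. We show that these further ties are harmless. Once this is known, hardness is short, because a failure of orientability is witnessed by a path with pinned leaves.

\paragraph{Earlier work.}
MWDP is a finite-valued constraint satisfaction problem. Such problems were classified for two labels by Cohen et al.\ \cite{CCJK}, for three by Huber, Krokhin and Powell \cite{HKP}, and for any number by Thapper and \v{Z}ivn\'y \cite{TZ}. A core is tractable if it has a binary symmetric fractional polymorphism, in which case the basic linear program solves it \cite{KTZ}, and it is \NP-hard otherwise. That criterion asks for a probability distribution on the binary operations of $[k]$. The hardness gadgets come from linear programming duality, which gives no control over their graphs.

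Fulla and \v{Z}ivn\'y \cite{FZ} point to this use of duality as an obstacle in the planar setting. For arbitrary $k$, they obtain a planar dichotomy when \emph{all} $\{0,1\}$-valued unary functions are available. Their result also allows infinite costs. We prove Theorem~\ref{thm:pinned} for cost functions of any arity, so for finite costs their assumption can be weakened to the availability of pinned vertices. As far as we know, this and the criterion \eqref{eq:O} are new. Our proofs do not use the classifications above.

Several ingredients have precedents. Orienting pairs of labels appears in Karzanov's work on metrics \cite{Kar98} and in the conservative classification of Kolmogorov and \v{Z}ivn\'y \cite{KZ}. Pairs singled out by expressible unary functions are used in \cite{TZ}. Simulating pinned vertices in a core follows \cite{HKP}, and viewing fractional solutions as labellings of covers follows \cite{VK}. The smoothing in Lemma~\ref{lem:key} was suggested by spatial coupling \cite{YJNP} and by equilibrium selection in potential games \cite{HS}.

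\section{Applications in $k$-Action Polymatrix Games}\label{sec:games}

In the weighted polymatrix games of \cite{DEGNY}, the players are the vertices of a symmetric digraph. With $k$ actions, player $u$ receives $\sum_v c(uv)M_{uv}(x_u,x_v)$ under the strategy profile $x$, so the social welfare is $w(x)$. Theorems~\ref{thm:core} and~\ref{thm:bip} therefore classify welfare maximization on general and on bipartite networks. Theorem~\ref{thm:pinned} shows that, when some players may be committed to given actions, planar networks have the same dichotomy as general ones.

For two actions, the bipartite dichotomy has one more polynomial case than that of \cite{DEGNY}. Let \textbf{Property (a$'$)} be $m_{11}+m_{22}\le m_{12}+m_{21}$.

\begin{corollary}
Let $k=2$. On bipartite symmetric digraphs, MWDP$(\F)$ can be solved in polynomial time if one of (a), (a$'$), (b), (c) holds throughout $\F$. Otherwise it is \NP-hard.
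\end{corollary}

\begin{proof}
Exchanging the two labels on one side turns (a$'$) into (a), which gives the polynomial cases. Suppose that none of the four properties holds throughout $\F$.

Assume that label 1 alone suffices on one side. The sides can be renamed, so single arcs show that every matrix has a largest entry in row 1 and one in column 1. Let $R$ fail (b). Then $r_{12}$ and $r_{21}$ are largest entries and $r_{11}$ is not. Let $P$ fail (a$'$). Then $p_{12}$ and $p_{21}$ are not both largest, so $p_{11}$ is largest.

Put $R$ on arcs $v_1v_2$ and $v_3v_4$, and $P$ on arcs $v_2v_3$ and $v_3v_2$, all of weight 1. The labelling $(2,1,1,2)$ attains a largest entry on every arc. No labelling with $x_{v_1}=x_{v_3}=1$ does, a contradiction. The same argument, using (c), excludes label 2.

Hence $A=B=\{1,2\}$, and this pair is critical on both sides. An orientation satisfying \eqref{eq:O} would give (a) throughout $\F$ or (a$'$) throughout $\F$. Theorem~\ref{thm:bip} now applies.
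\end{proof}

\section{Applications in Graph Theory}\label{sec:graphs}

\subsection{Minimum 0-Extension}

Fix a rational metric $d$ on $[k]$. Given an edge-weighted graph with some vertices pinned, we seek a labelling that minimizes $\sum c(uv)d(x_u,x_v)$. On general graphs this problem was classified by Karzanov \cite{Kar98,Kar04} and Hirai \cite{Hirai}.

It is pinned MWDP$(\{-d\})$. Every label is a vertex of $Q$. So the critical pairs are the two-element sets that occur as the set of minimizers of $a\mapsto\sum_b\lambda_b d(a,b)$ with all $\lambda_b>0$. By Theorem~\ref{thm:pinned}, every hard metric remains hard on planar graphs of bounded degree and large girth. Here many vertices may be pinned to the same label. This matters, since planar multiway cut with a fixed number of terminals is polynomial \cite{DJPSY}.

\subsection{Maximum $H$-Colouring}

Let $M$ be the adjacency matrix of a digraph $H$. Then $w(x)$ is the weight of the arcs that $x$ maps to arcs of $H$. Theorem~\ref{thm:pinned} classifies the precoloured version of this problem on planar digraphs, for every $H$.

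For $H=K_4$, the family $\{M\}$ is its own core and is not orientable. Yet without precolouring every arc of a planar instance can be satisfied, by the Four Colour Theorem. So the deleted vertices in Theorem~\ref{thm:core} cannot be dispensed with, unless $\textsf{P}=\NP$.

\section{Proof of the Polynomial Part}\label{sec:poly}

We work in a setting that also covers bipartite digraphs and higher arities. There are finitely many \emph{sorts}, each with its own set of at most $k$ labels. A member of $\F$ is a rational array, each of whose coordinates has a sort. Every vertex has a sort, and an arc is a tuple of vertices whose sorts match those of its array.

A slice is obtained from an array by fixing all coordinates but one. Each sort has its own slices, polytope and critical pairs. A \emph{section} is a matrix obtained by fixing all coordinates but two, or the transpose of such a matrix. For a section $N$, put
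\[
\Delta_N(ab,a'b')=N(a,a')+N(b,b')-N(a,b')-N(b,a').
\]
The family is orientable if its critical pairs can be directed so that $\Delta_N(ab,a'b')\ge0$ for all sections $N$ and all $a\to b$, $a'\to b'$ of the matching sorts.

\begin{lemma}\label{lem:height}
Let $\F$ be orientable. Each sort has a linear functional $h$, injective on its labels, such that the following hold.
\begin{enumerate}
\item Directing every critical pair towards the larger value of $h$ witnesses orientability.
\item Let $A$ be the set of labels in an efficient face, and let $\tp(A)$ maximize $h$ on $A$. Then $\tp(A)$ is a vertex of the face. Every vertex of the face is joined to it by a directed path of critical pairs inside $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a witnessing orientation. For a given sort, let $h_0$ be the sum of the functions $N(\cdot,b')-N(\cdot,a')$, over all sections $N$ with rows of that sort and all $a'\to b'$ of the column sort. It is a linear combination of slices, and hence a linear functional.

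For $a\to b$, the difference $h_0(b)-h_0(a)$ is the sum of all the nonnegative numbers $\Delta_N(ab,a'b')$. If it is zero, they all vanish and the direction of $\{a,b\}$ is irrelevant. So a small generic perturbation $h$ of $h_0$ satisfies part 1.

A small perturbation of a positive functional is positive. Hence every edge of an efficient face is efficient. Part 2 follows, because every non-optimal vertex of a polytope has an edge along which a given linear functional increases.
\end{proof}

From now on critical pairs are directed by $h$. Let $\sigma$ denote the sum of all slices of a sort.

\begin{lemma}\label{lem:key}
Let $\F$ be orientable. Take a pinned instance in which no arc repeats a vertex, and let $V$ be its set of unpinned vertices. For $\varepsilon>0$, put
\[
W(x)=w(x)+\varepsilon\sum_{v\in V}\sigma(x_v),\qquad H(x)=\sum_{v\in V}h(x_v).
\]
Among the labellings that maximize $W$, exactly one maximizes $H$.
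\end{lemma}

\begin{proof}
Suppose that $x'$ and $x''$ are two such labellings, differing at $v_0$. We shall arrange labellings around a circle, choose an arrangement that is best and then highest, and show that it can be raised at no loss.

\medskip\noindent\textbf{Step 1: two extra variables.}
Choose a linear functional $\ell$ with $\ell(x'_{v_0})>\ell(x''_{v_0})$. Take it so small that $h+\ell$ and $h-\ell$ increase along all directed critical pairs of the sort of $v_0$. Put $H_\pm(x)=H(x)\pm\ell(x_{v_0})$.

Add two variables $s,t$ with labels $0,1$, and treat $0\to1$ as their directed critical pair, with $h(0)=0$ and $h(1)=1$. Define
\[
U(x,s,t)=W(x)+\eta sH_+(x)+\eta tH_-(x)+\alpha s+\beta t+\gamma,
\]
and let $\phi(s,t)=\max_xU(x,s,t)$. For small $\eta>0$, all four maxima are attained at maximizers of $W$. Since $H_++H_-=2H$ and $H(x')=H(x'')$, we get
\[
\phi(1,0)+\phi(0,1)-\phi(0,0)-\phi(1,1)\ \ge\ \eta\bigl(\ell(x'_{v_0})-\ell(x''_{v_0})\bigr)>0.
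\]
We can therefore choose $\alpha,\beta,\gamma$ so that
\begin{equation}\label{eq:phi}
\phi(0,0)=\phi(1,1)=0,\qquad \phi(1,0)=\phi(0,1)>0.
\end{equation}

Let $V^+=V\cup\{s,t\}$. Extend $U$ multilinearly by $U(\rho)=\sum_yU(y)\prod_{v\in V^+}\rho_v(y_v)$, where each $\rho_v$ is a real vector indexed by labels. Let $\delta_a$ be the unit vector of label $a$. We write $U(\rho\mid v:\nu)$ when $\rho_v$ is replaced by $\nu$. For small $\eta$, the following hold whenever all $\rho_v$ are probability vectors.
\begin{description}
\item[(P1)] For $v\in V$, the function $a\mapsto U(\rho\mid v:\delta_a)$ is a constant plus a functional whose coefficients are at least $\varepsilon/2$.
\item[(P2)] For distinct $u,v\in V^+$ and directed critical pairs $a\to b$ and $a'\to b'$ of their sorts, $U(\rho\mid u:\delta_b-\delta_a,\ v:\delta_{b'}-\delta_{a'})\ge0$.
\end{description}
For (P1), the arcs at $v$ contribute a nonnegative combination of slices, the term $\varepsilon\sigma$ adds $\varepsilon$ to each coefficient, and the other terms change the coefficients by $O(\eta)$. In (P2) with $u,v\in V$, the left side is a nonnegative combination of numbers $\Delta_N(ab,a'b')$. If exactly one of $u,v$ is in $V$, it is nonnegative by the choice of $\ell$. For $\{u,v\}=\{s,t\}$ it is zero.

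\medskip\noindent\textbf{Step 2: profiles on a circle.}
Let $\mathbb T=\mathbb R/\mathbb Z$. A \emph{profile} $z$ gives each $v\in V$ a measurable map $z_v$ from $\mathbb T$ to the probability vectors on its labels. It also gives $s$ and $t$ an interval of $\mathbb T$ each, the two intervals having a common length $\lambda\in[0,1]$. The maps $z_s$ and $z_t$ equal $\delta_1$ on their intervals and $\delta_0$ elsewhere.

Let $K$ be a Fej\'er kernel. It is an even nonnegative trigonometric polynomial with integral 1. With $*$ denoting convolution, define the \emph{value} and the \emph{height} of a profile by
\[
\E(z)=\int_{\mathbb T}U\bigl((K*z)(\tau)\bigr)\,d\tau,\qquad
\mathcal H(z)=\sum_{v\in V^+}\int_{\mathbb T}\sum_a h(a)\,z_v(\tau)(a)\,d\tau .
\]

By \eqref{eq:phi}, a profile with $\lambda\in\{0,1\}$ has value at most 0. Now consider the profile that equals a best labelling with $(s,t)=(1,0)$ on one half of the circle, and a best labelling with $(s,t)=(0,1)$ on the other. As the degree of $K$ grows, $K*z$ tends boundedly to $z$ except at two points. So its value tends to $\phi(1,0)>0$. Fix a kernel $K$ for which this value is positive.

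Value and height are continuous functions of finitely many Fourier coefficients of $z$. These coefficients range over a compact set: the possible maps $z_v$ for $v\in V$ form a weakly compact subset of $L^2$, and the two intervals have compact parameter space. Hence we may choose a profile $z$ of maximum value and, subject to that, of maximum height. It has $0<\lambda<1$.

\medskip\noindent\textbf{Step 3: the chosen profile is a step function.}
The value is linear in each $z_v$. As $K$ is even,
\[
\E(z)=\int_{\mathbb T}\sum_a z_v(\theta)(a)\,p_v(\theta,a)\,d\theta,
\]
where
\[
p_v(\theta,a)=\int_{\mathbb T}K(\tau-\theta)\,U\bigl((K*z)(\tau)\mid v:\delta_a\bigr)\,d\tau
\]
does not depend on $z_v$.

For $v\in V$, let $A_v(\theta)$ be the set of labels that maximize $p_v(\theta,\cdot)$. By (P1), it is the set of labels in an efficient face. Maximality of the value forces $z_v(\theta)$ to be supported on $A_v(\theta)$ almost everywhere. Maximality of the height then forces it to be concentrated on $\tp(A_v(\theta))$ almost everywhere.

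Each $p_v(\cdot,a)$ is a trigonometric polynomial, so any two of them are identical or agree at finitely many points. After a change on a null set, $z_v$ is therefore a step function with finitely many jumps. Its values are single labels, and these are vertices of the polytope.

Suppose that $z_v$ jumps from $a$ to $b$ at $\theta$. By continuity, $a,b\in A_v(\theta)$. Lemma~\ref{lem:height} gives directed paths inside $A_v(\theta)$ from $a$ and from $b$ to $\tp(A_v(\theta))$. Call the steps of the first path \emph{rises} and those of the second \emph{falls}. Give each of $s,t$ one rise $0\to1$ at the left end of its interval, and one fall $0\to1$ at the right end.

Let $R_v$ and $F_v$ be the sets of rises and falls of $v$. For a rise or fall $j$ along $a'\to b'$, let $\theta_j$ be its position and put $\nu_j=\delta_{b'}-\delta_{a'}$. Each jump of $z_v$ is the sum of $\nu_j$ over its rises minus the sum over its falls. Thus
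\begin{equation}\label{eq:jump}
(K*z_v)'(\tau)=\sum_{j\in R_v}\nu_jK(\tau-\theta_j)-\sum_{j\in F_v}\nu_jK(\tau-\theta_j).
\end{equation}

\medskip\noindent\textbf{Step 4: moving the rises.}
Move all rises left by $\xi$ and all falls left by $\zeta$. Formally, for real $\xi,\zeta$ put
\[
\rho_v(\tau;\xi,\zeta)=(K*z_v)(\tau)
+\sum_{j\in R_v}\nu_j\int_0^\xi K(\tau-\theta_j+r)\,dr
-\sum_{j\in F_v}\nu_j\int_0^\zeta K(\tau-\theta_j+r)\,dr,
\]
and let $G(\xi,\zeta)=\int_{\mathbb T}U(\rho(\tau;\xi,\zeta))\,d\tau$. This is a smooth function.

For small $\xi\ge0$ we have $\rho(\cdot\,;\xi,0)=K*z^\xi$ for a genuine profile $z^\xi$. To obtain it from $z$, give $v\in V$ the label $\tp(A_v(\theta))$ on $[\theta-\xi,\theta)$ before each of its jumps $\theta$, and extend the intervals of $s$ and $t$ to the left by $\xi$. For $\xi>0$, the profile $z^\xi$ is strictly higher than $z$. It remains to show that its value $G(\xi,0)$ is at least $G(0,0)$. The next two claims, in which subscripts on $G$ denote partial derivatives, do this.

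\smallskip\noindent\textbf{Claim A:} $G_\xi(0,0)=0$.

A rise of $v$ along $a\to b$ at $\theta$ contributes $p_v(\theta,b)-p_v(\theta,a)$ to this derivative. For $v\in V$ this is zero, since $a,b\in A_v(\theta)$. The rises of $s$ and $t$ together contribute the derivative of $\E$ when only the left ends of the two intervals are moved, by the same amount. As $0<\lambda<1$, this move is allowed in both directions. So that derivative vanishes by the maximality of $\E(z)$.

\smallskip\noindent\textbf{Claim B:} $G_{\xi\xi}(\xi,0)\ge0$ for all small $\xi\ge0$.

By \eqref{eq:jump}, $\partial_\xi\rho+\partial_\zeta\rho=\partial_\tau\rho$. Hence $G_\xi+G_\zeta=\int_{\mathbb T}\partial_\tau U(\rho)\,d\tau=0$ identically, and $G_{\xi\xi}=-G_{\xi\zeta}$. Since $U$ is multilinear and $\partial_\xi\partial_\zeta\rho_v=0$,
\[
-G_{\xi\zeta}=\sum_{u\ne v}\int_{\mathbb T}U\bigl(\rho\mid u:\partial_\xi\rho_u,\ v:-\partial_\zeta\rho_v\bigr)\,d\tau .
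\]
As $K\ge0$, both $\partial_\xi\rho_u$ and $-\partial_\zeta\rho_v$ are nonnegative combinations of vectors $\nu_j$. At $(\xi,0)$ with small $\xi\ge0$, all $\rho_v$ are probability vectors. Every term is therefore nonnegative by (P2).

\smallskip
So for small $\xi>0$ the profile $z^\xi$ has maximum value and is higher than $z$, a contradiction.
\end{proof}

The \emph{basic linear program} has a probability distribution $\mu_v$ on labels for each vertex, concentrated on the prescribed label if $v$ is pinned. For each arc $e=(v_1,\dots,v_r)$ it has a distribution $\mu_e$ on tuples of labels, whose $i$th marginal is $\mu_{v_i}$. It maximizes $\sum_ec(e)\,\mathbb E_{\mu_e}[M_e]$, so its value is at least the optimum of the instance.

\begin{theorem}\label{thm:lp}
If $\F$ is orientable, then the value of the basic linear program equals the optimum of every pinned instance. An optimal labelling can be found in polynomial time.
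\end{theorem}

\begin{proof}
Take a rational optimal solution $\mu$ with common denominator $n$. Represent each $\mu_v$ by a list $X_v(1),\dots,X_v(n)$ of labels, and each $\mu_e$ by a list of $n$ tuples. For each arc $e=(v_1,\dots,v_r)$ and each position $i$, the marginal condition gives a permutation $\psi_{e,i}\in S_n$ such that the $q$th tuple has $i$th entry $X_{v_i}(\psi_{e,i}(q))$.

Let $R$ be the largest arity and put $\Gamma=S_n\times\mathbb Z_R$. We build a cover of the instance, which is used only in this proof. It has a vertex $(v,\pi,j)$ and an arc $(e,\pi,j)$ for every vertex $v$, every arc $e$ and every $(\pi,j)\in\Gamma$. Pins, weights and arrays are inherited. The $i$th vertex of $(e,\pi,j)$ is $(v_i,\psi_{e,i}\pi,j+i)$, so no arc repeats a vertex. The labelling $(v,\pi,j)\mapsto X_v(\pi(1))$ has weight $|\Gamma|$ times the value of $\mu$.

The group $\Gamma$ acts on the cover by right multiplication. This action preserves $W$ and $H$, and it is transitive on the copies of each vertex. The unique labelling given by Lemma~\ref{lem:key} must be invariant, so it gives all copies of a vertex the same label. Hence the maximum of $W$ on the cover is at most $|\Gamma|(\opt+O(\varepsilon))$, where $\opt$ is the optimum of the original instance. Letting $\varepsilon\to0$ shows that the value of $\mu$ is at most $\opt$.

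To find an optimal labelling, pin the vertices one at a time, each to a label that preserves the value of the program.
\end{proof}

Applying Theorem~\ref{thm:lp} to $\F$, to a core, and to the two-sorted family $\F[A,B]$ proves the polynomial parts of Theorems~\ref{thm:pinned}, \ref{thm:core} and~\ref{thm:bip}.

\section{Proof of the \NP-Hardness Part}\label{sec:hard}

We first prove hardness with pinned vertices, and then remove the pins in two different ways.

\subsection{Hardness with Pinned Vertices}

Direct the critical pairs arbitrarily, and form a signed multigraph whose nodes are these pairs. For every nonzero number $\Delta_N(ab,a'b')$, join $ab$ and $a'b'$ by an edge of that sign. Reversing a pair changes the signs of the non-loop edges at it. By Harary's balance theorem \cite{Harary}, all signs can be made positive in this way exactly when no closed walk has an odd number of negative edges.

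One linear program decides whether a given pair is critical. So orientability can be tested in time polynomial in the size of $\F$.

\begin{theorem}\label{thm:hard}
Suppose that $\F$ is not orientable, and fix $g$. The pinned problem is \NP-hard on instances of the following form.
\begin{enumerate}
\item Each arc has distinct vertices, one or two of which are unpinned. Each pinned vertex lies in one arc.
\item The arcs with two unpinned vertices form a simple planar graph of maximum degree at most 3 and girth at least $g$.
\item Each unpinned vertex lies in at most $k-1$ further arcs.
\end{enumerate}
In particular, the incidence graphs of these instances are planar.
\end{theorem}

\begin{proof}
Take a closed walk $P_0,P_1,\dots,P_m=P_0$ of critical pairs with an odd number of negative edges. By repeating it an odd number of times, we may assume that $m\ge\max\{3,g\}$.

We reduce from \textsc{Maximum Independent Set} on planar graphs of maximum degree at most 3, which is \NP-hard \cite{GJ}. Let $G$ be such a graph. Replace each edge by a path of length $m$, and give the vertices along it the \emph{types} $P_0,\dots,P_m$. For a vertex $v$ of type $a\to b$, write $y_v=0$ for label $a$ and $y_v=1$ for label $b$. For the moment, allow only these two labels.

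Each path edge $uv$ corresponds to a section with a number $\Delta\ne0$. Realize it by an arc of weight $2/|\Delta|$, with new pinned vertices in the fixed coordinates. Up to an affine function of $y_u,y_v$, this arc contributes $2y_uy_v$ if $\Delta>0$ and $-2y_uy_v$ if $\Delta<0$. Again up to an affine function, it thus gives reward 1 for $y_u=y_v$ in the first case, and for $y_u\ne y_v$ in the second.

The largest total reward on a path is $m$ if its ends differ, and $m-1$ otherwise. For ends $u,v$ this equals $m-1+y_u+y_v-2y_uy_v$. Hence we can add linear terms $\lambda_vy_v$ so that, after maximizing over the inner vertices of the paths, the objective is a known constant plus
\[
\sum_{v\in V(G)}y_v-2\sum_{uv\in E(G)}y_uy_v .
\]
The maximum of this expression is the independence number of $G$. Since degrees are bounded, the numbers $\lambda_v$ come from a fixed finite set.

It remains to realize the linear terms and to exclude the other labels. Let $v$ have type $a\to b$. Choose a rational positive functional $p$ whose maximizers form the edge $ab$, and a rational functional $\ell$ with $\ell(b)-\ell(a)=1$. For a large constant $T$, the functional $Tp+\lambda_v\ell$ is positive. Functions on labels, taken modulo constants, form a space of dimension at most $k-1$. By Carath\'eodory's theorem for cones, $Tp+\lambda_v\ell$ is therefore a constant plus a nonnegative rational combination of at most $k-1$ slices. Realize each of these slices by an arc through $v$ whose other vertices are new and pinned.

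For large $T$, every optimal labelling gives $v$ a label on the edge $ab$. With the other vertices fixed, the objective is an affine function of the point of $v$. We may thus move the vertices, one at a time, to ends of their edges without loss.
\end{proof}

For matrices, these instances are planar oriented graphs of girth at least $g$ and maximum degree at most $k+2$. This completes the proof of Theorem~\ref{thm:pinned}.

\subsection{Removing the Pins in a Core}

Here $\F$ denotes either the core in Theorem~\ref{thm:core} or the two-sorted family in Theorem~\ref{thm:bip}. Let $L$ be the disjoint union of its label sets. All maps $L\to L$ below preserve sorts. Call a permutation $\pi$ of $L$ \emph{safe} if $\pi\circ x$ is optimal whenever $x$ is an optimal labelling of an unpinned instance. The inverse of a safe permutation is one of its powers, and so is safe.

\begin{lemma}\label{lem:J}
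For some $n$ there is an unpinned instance $J$ on $L\times[n]$ in which every optimal labelling has the form $y_\pi(a,i)=\pi(a)$ for a safe permutation $\pi$.
\end{lemma}

\begin{proof}
By minimality of the label sets, for every $a\in L$ some instance uses $a$ in all its optimal labellings. Let $I_0$ be the disjoint union of these instances, and let $m$ be its number of vertices.

For $n\ge m|L|^{|L|}$, consider the instances on $L\times[n]$ for which $(a,i)\mapsto a$ is optimal. Taking together the arcs of two such instances intersects their sets of optimal labellings. So one of them, $J_n$, has an optimal set contained in that of every other.

Write an optimal labelling of $J_n$ as $(a,i)\mapsto\pi_i(a)$. It has the following property.
\begin{quote}
$(*)$ If $x$ is optimal for an instance $I$, and the indices $i_v\in[n]$ are distinct, then $v\mapsto\pi_{i_v}(x_v)$ is optimal for $I$.
\end{quote}
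To see this, place $I$ on $L\times[n]$ by $v\mapsto(x_v,i_v)$ and use the choice of $J_n$.

Some map $\pi$ occurs at least $m$ times among the $\pi_i$. By $(*)$ it preserves optimality in $I_0$. So it is onto, and $\pi^{-1}$ also preserves optimality in $I_0$.

Suppose that $\pi_j\ne\pi$. In an optimal labelling of $I_0$, apply $\pi_j$ at one vertex and $\pi$ at the others, and then apply $\pi^{-1}$ everywhere. This shows that applying $\pi^{-1}\pi_j$ at a single vertex preserves optimality. Some label $a$ is moved by $\pi^{-1}\pi_j$, and repeating the operation removes $a$ from the labelling. This contradicts the choice of $I_0$.

Thus all $\pi_i$ equal one permutation. Let $\Pi_n$ be the set of permutations that arise from $J_n$. Adding isolated vertices to $J_n$ shows that $\Pi_{n+1}\subseteq\Pi_n$. Choose $n$ from which this sequence is constant. Then $(*)$ applies to instances of every size, so every $\pi\in\Pi_n$ is safe.
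\end{proof}

The instance $J$ may have parallel and opposite arcs. We remove them next.

\begin{lemma}\label{lem:Z}
There is an unpinned instance $Z$ on an oriented graph, with distinct vertices $t_{a,j}$ for $a\in L$ and $j\in[k]$, such that every optimal labelling gives each $t_{a,j}$ the label $\pi(a)$ for a single safe permutation $\pi$.
\end{lemma}

\begin{proof}
Distinct labellings $y_\pi$ differ in at least two vertices. Hence, in an optimal labelling of $J$, each vertex has its unique best label given the others. Also, the multilinear extension of the objective of $J$ is maximized over probability vectors only at the optimal labellings $y_\pi$. Indeed, at a maximizer every labelling in the product of the supports is optimal.

Replace each vertex of $J$ by $N$ copies. If $u,v$ are joined by $q\ge1$ arcs, join each copy of $u$ to each copy of $v$ by one of these arcs, chosen independently and uniformly at random, with $q$ times its weight. This gives an oriented instance $J'$.

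The expected weight of a labelling of $J'$ is $N^2$ times the multilinear extension evaluated at its label frequencies. By Hoeffding's inequality, a deviation larger than $N^{5/3}$ has probability $e^{-\Omega(N^{4/3})}$. There are only $e^{O(N)}$ labellings, so for large $N$ we can fix $J'$ with no such deviation. By compactness, every optimal labelling of $J'$ then agrees with some optimal $y_\pi$ on all but $o(N)$ copies of each vertex.

Let $q^*\ge1$ bound the number of arcs between two vertices of $J$, and add the new vertices $t_{a,j}$. For each arc of $J$ between $(a,1)$ and a vertex $v$, choose $\lfloor N/q^*\rfloor$ copies of $v$, using disjoint sets for different arcs at $(a,1)$. Join $t_{a,j}$ to these copies by arcs with the same matrix and direction, sharing the weight equally. The graph remains oriented.

Given an optimal labelling of $J'$, the contribution of each label at $t_{a,j}$ is within $o(1)$ of its contribution at $(a,1)$ under $y_\pi$. For large $N$, its unique best label is therefore $\pi(a)$. Fix such an $N$, and multiply the weights of $J'$ by a constant so large that every optimal labelling is optimal on $J'$.
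\end{proof}

\begin{proof}[Proof of hardness in Theorems~\ref{thm:core} and~\ref{thm:bip}]
Take an instance $I$ from Theorem~\ref{thm:hard}. Identify each leaf pinned to $a$ with some $t_{a,j}$, using different indices $j$ for leaves with a common neighbour. Multiply the weights of $Z$ by a number $T$, and drop the pins. The result is an oriented graph that becomes planar when $Z$ is deleted. In the two-sorted case it is bipartite.

For large enough $T$, of polynomial bit length, every optimal labelling is optimal on $Z$. Applying the inverse of its safe permutation gives an optimal labelling in which each $t_{a,j}$ has label $a$. In the same way, $Z$ alone has an optimal labelling with these labels. So the new optimum is $T\opt(Z)+\opt(I)$.

By sufficiency, this optimum does not change when the original $k\times k$ matrices are restored. For symmetric digraphs, add opposite arcs of weight zero, as in \cite{DEGNY}.
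\end{proof}

\subsection{Removing the Pins within a Class}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
For each pair of labels, take a rooted instance that separates them. Scale these instances by generic positive rationals and glue them at their roots. This gives a rooted instance $Y$ in $\D$ with $u_Y$ injective.

Let $I$ be an instance in $\D$ with vertices $v_1,\dots,v_n$. Glue to each $v_i$ a copy of $Y$ scaled by $\delta^i$. For small $\delta>0$, all optimal labellings of the new instance have the same restriction $x$ to $I$. It is the optimal labelling of $I$ for which $(u_Y(x_{v_1}),\dots,u_Y(x_{v_n}))$ is lexicographically largest. The new instance lies in $\D$, and rooting it at $v_i$ shows that $x_{v_i}\in L_\D$.

So every instance in $\D$ has an optimal labelling with values in $L_\D$. If $\F[L_\D]$ is orientable, Theorem~\ref{thm:lp} finds one.

Otherwise take an instance $I$ from Theorem~\ref{thm:hard} for $\F[L_\D]$. Its digraph lies in $\D$. At each vertex pinned to $a$, replace the pin by a fixed rooted instance whose unique best root label is $a$, scaled so heavily that this label is forced. The result lies in $\D$, and so has an optimal labelling with values in $L_\D$. Its optimum is therefore the pinned optimum of $I$ over $L_\D$ plus a known constant.
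\end{proof}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:core} and~\ref{thm:bip} answer both questions of \cite{DEGNY} for finite rational families. Theorems~\ref{thm:lp} and~\ref{thm:hard} show that, once vertices can be pinned, planarity creates no new polynomial cases for finite-valued problems of any arity, unless $\textsf{P}=\NP$.

Three questions remain. First, we have not classified the unpinned planar problem when the labels cannot be separated. That case includes planar \textsc{Max-Cut}, which is solved by matching \cite{Hadlock}, and the Four Colour Theorem. Second, we do not know whether $L_\D$ can be computed from $\F$ when $\D$ is the class of planar digraphs. Third, our algorithm uses linear programming, and it would be useful to know whether the directed critical pairs lead to a combinatorial one.

\end{document}
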